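\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Nested shallow-light networks and a constant-factor bicriteria approximation
for dynamic facility location and network design with identical facilities and
length-proportional costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a worst-case guarantee for the budget-constrained Dynamic Uncapacitated
Facility Location and Network Design Problem (DUFLNDP). We assume that the network is
built from scratch, that facilities are identical, and that the costs of building,
operating and using a link are proportional to its length. The undirected graph, the
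horizon and the demands in each period are arbitrary. For every $\eps\in(0,1]$, a
deterministic polynomial-time algorithm rounds the linear relaxation to a plan that
meets every facility budget, exceeds the link budgets by a factor of at most $1+\eps$,
and costs $O(\eps^{-5})$ times the LP bound. Unless $\mathrm{P}=\mathrm{NP}$, no
constant factor is possible with exact link budgets, or if either cost assumption is
dropped. A main ingredient is an extension of shallow-light trees. For any increasing
sequence of node sets in a connected weighted graph, one subgraph, at most $1+\eps$
times as long as a minimum spanning tree, preserves the distance from every node to
every set within a factor $O(1/\eps)$.
\end{abstract}

\section{Introduction}

In this paper we bound the distance between the linear relaxation of the DUFLNDP and
its integer solutions. In this problem a planner opens facilities and builds links over
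a number of periods, under separate cumulative budgets. Nothing is ever closed, demand
changes from period to period, and the objective is the total cost of operation and
routing.

Melkote and Daskin \cite{MD} study the static combination of location and network
design. Ghaderi and Jabalameli \cite{GJ} introduce the dynamic, budgeted version and
give heuristics. Pearce and Forbes \cite{PF} solve almost all of the benchmark
instances they test, using disaggregated Benders decomposition. They orient the links
in the first period, and they use a warm start to approach the LP bound before
branching. Their evidence is computational. It leaves open whether that bound stays
useful as the network and the horizon grow, and whether good plans can be found without
enumeration. We know of no published approximation guarantee for the problem.

Guarantees are known for its static parts. Charikar, Guha, Tardos and Shmoys \cite{CGTS}
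round the $p$-median relaxation with a constant loss. Mettu and Plaxton \cite{MP} and
Lin et al.\ \cite{LNRW} construct nested facility sets when demand does not change.
Kumar and Sabharwal \cite{KS} consider a related model in which each site comes with a
priority. They obtain a constant factor for two priorities and an unbounded integrality
gap for four. These median models all take the network as given.

For a fixed set of facilities, the shallow-light trees of Awerbuch, Baratz and Peleg
\cite{ABP} and Khuller, Raghavachari and Young \cite{KRY} solve the design problem. A
network $1+\eps$ times as long as the minimum can keep all routes within a factor
$1+2/\eps$ of the shortest, and this factor, the \emph{stretch}, is best possible
\cite{KRY}. When the facility set grows, one tree per period multiplies the extra length
by the number of periods. Gupta, Ravi, Talwar and Umboh \cite{GRTU} handle a growing set
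online, with stretch $3$ and length $O(\log n)$ times that of a minimum spanning tree on
$n$ nodes. Light spanners \cite{CW,BFN} achieve the length factor $1+\eps$ with stretch
$O(\eps^{-1}\log n)$.

Our first result removes these logarithms when the sequence of sets is known in advance.
The length factor is $1+\eps$ and the stretch is $O(1/\eps)$, on every graph and for any
number of periods (Theorem \ref{ThmNet}). Our second result chooses the facilities too.
For a new network with identical facilities and length-proportional link costs, we meet
the facility budgets, meet the link budgets within a factor $1+\eps$, and pay
$O(\eps^{-5})$ times the LP bound (Theorem \ref{ThmMain}). The main difficulty is that
the first facilities have two roles. They must be placed where later demand will need
them, and they must make the first network cheap to within a factor $1+\eps$.

Section \ref{SecModel} gives the model, and Section \ref{SecNet} designs the network for
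a given facility plan. Section \ref{SecDist} divides the nodes into districts, Section
\ref{SecSub} solves a sub-problem in each district, and Section \ref{SecMaster}
coordinates the districts. Section \ref{SecResults} proves the main theorem. Section
\ref{SecDisc} examines its assumptions, and Section \ref{SecConc} concludes.

\section{Model Formulation}\label{SecModel}

We use the model of \cite{PF}, including its oriented first period, in a condensed
notation.

\subsection*{Sets and parameters}
The potential network is a connected undirected graph $(N,E)$ with $|N|\ge2$. Each link
$e=ij$ gives two arcs $(i,j),(j,i)\in A$. The periods are $t=1,\dots,T$. All data are
non-negative and rational.

\medskip
\begin{tabular}{rl}
\hline
$d_{kt}$ & Demand at node $k$\\
$g_{it},\,f_{it}$ & Opening and operating costs of a facility at $i$\\
$c_{et},\,h_{et},\,\rho_{et}$ & Construction, operating and unit routing costs of link $e$\\
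$\bar B_t,\,\hat B_t$ & Facility and link budgets received in period $t$\\
\hline
\end{tabular}

\subsection*{Variables}
\begin{tabular}{rl}
\hline
$W_{it},\,X_{et}$ & Binary: facility $i$, or link $e$, is open in period $t$\\
$\vec X_{ij}$ & Binary: link $ij$ is used from $i$ to $j$ in period $1$\\
$Z_{ijkt}$ & Non-negative: share of the demand of $k$ on arc $(i,j)$ in period $t$\\
\hline
\end{tabular}

\subsection*{Objective}
\[
\text{Minimise}\quad\sum_t\Big(\sum_i f_{it}W_{it}+\sum_e h_{et}X_{et}
+\sum_k d_{kt}\sum_{e=ij}\rho_{et}(Z_{ijkt}+Z_{jikt})\Big)
\]

\subsection*{Constraints}
\begin{align}
&W_{it}+\sum_j Z_{ijkt}-\sum_j Z_{jikt}\ge\mathbf 1[i=k] &&\forall i,k,t\label{CFlow}\\
&Z_{ijkt}\le X_{et} &&\forall (i,j)\in A,\ e=ij,\ \forall k,t\\
&Z_{ijk1}\le\vec X_{ij},\qquad \vec X_{ij}+\vec X_{ji}\le X_{e1}
 &&\forall (i,j)\in A,\ e=ij,\ \forall k\label{CDir}\\
&W_{i,t-1}\le W_{it},\qquad X_{e,t-1}\le X_{et} &&\forall i,e,t\\
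&\sum_{t'\le t}\sum_i g_{it'}(W_{it'}-W_{i,t'-1})\le\sum_{t'\le t}\bar B_{t'}
 &&\forall t\label{CFac}\\
&\sum_{t'\le t}\sum_e c_{et'}(X_{et'}-X_{e,t'-1})\le\sum_{t'\le t}\hat B_{t'} &&\forall t
\end{align}
Every node must reach a facility in every period, even if its demand is zero.
Constraints (\ref{CDir}) leave the integer optimum unchanged, because shortest routes to
the facilities can be chosen to form a forest. We make three assumptions.
\begin{itemize}
\item[(A1)] The network is new: $W_{i0}=X_{e0}=0$.
\item[(A2)] Facilities are identical: $g_{it}=g>0$ and $f_{it}=f_t$.
\item[(A3)] Links have lengths $\ell_e>0$, with $c_{e1}=\ell_e$, $h_{et}=h_t\ell_e$ and
$\rho_{et}=\rho_t\ell_e$.
\end{itemize}
Under (A2) we write (\ref{CFac}) as $\sum_iW_{it}\le p_t$, where
$p_t=\lfloor\sum_{t'\le t}\bar B_{t'}/g\rfloor$. The \emph{relaxation} uses this form
and lets the binary variables range over $[0,1]$. Its value is the bound given by a
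Benders warm start run to convergence.

\subsection{Bounds from the relaxation}

Let $D$ be the shortest-path distance for $\ell$, and $D_H$ the distance in a subgraph
$H$. We regard links as segments, so distances are also defined for \emph{points} along
them. The ball $B(j,r)$ is the set of nodes at distance at most $r$ from $j$.

Fix a feasible solution of the relaxation. Put $y^t=W_{\cdot t}$, call
$y^t(U)=\sum_{i\in U}y^t_i$ the \emph{mass} of $U$, and define
\[
z_t(U)=\max(0,1-y^t(U)),\qquad
\theta_{kt}=\int_0^\infty z_t(B(k,r))\,dr,\qquad
L=\sum_e\ell_eX_{e1}\le\hat B_1 .
\]
We write $y=y^1$ and $z=z_1$. Let $\mu_0$ be the measure with density $X_{e1}$ along
each link $e$. Its total is $L$.

For $F\subseteq E$, an \emph{$F$-cluster at level $r$} is a component of the graph on
$N$ formed by $F$ and the links of length at most $r$. For $F=\emptyset$ we say
\emph{cluster}. The $F$-clusters of all levels form a tree under inclusion. Define
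\[
\Lambda_F(y)=\int_0^\infty\sum_{C\text{ an $F$-cluster at level }r}\max(0,1-y(C))\,dr .
\]
This is a convex function of $y$. For a non-empty set $S$, let $\Lambda_F(S)$ be its
value at the indicator vector of $S$. By Kruskal's algorithm, $\Lambda_F(S)$ is the
least length that must be added to $F$ to connect every node to $S$. The next lemma
collects standard moat bounds, in the style of \cite{GW}.

\begin{lemma}\label{LemLP}
We have $y(N)\ge1$ and:
\begin{itemize}
\item[(i)] $\theta_{kt}\le\sum_{(i,j)\in A}\ell_{ij}Z_{ijkt}$;
\item[(ii)] $\int_0^s z(B(v,r))\,dr\le\mu_0(\{p:D(v,p)<s\})$ for every node $v$ and
every $s>0$;
\item[(iii)] $\Lambda_\emptyset(y)\le L$.
\end{itemize}
\end{lemma}

\begin{proof}
Summing (\ref{CFlow}) over a set $U\ni k$ shows that the flow of $(k,t)$ leaving $U$ is
at least $z_t(U)$. Taking $U=N$ gives $y(N)\ge1$. An arc $(i,j)$ leaves $B(k,r)$ only if
$D(k,i)\le r<D(k,i)+\ell_{ij}$, so integration gives (i) and (ii). An arc leaves at most
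one cluster at level $r$, and does so only if $r<\ell_{ij}$. Hence
$\Lambda_\emptyset(y)\le\sum_A\ell_{ij}\vec X_{ij}\le L$.
\end{proof}

Let $R_j$ be the least $r$ with $y(B(j,r))\ge1$. Then $|R_i-R_j|\le D(i,j)$. We also use
the following consequence of total unimodularity and the algorithmic form of
Carath\'eodory's theorem \cite{Sch}.

\begin{lemma}\label{LemCirc}
A rational circulation is the mean of a random integer circulation in which the flow on
every arc is rounded up or down. Such a distribution, with polynomially many outcomes,
can be computed in polynomial time.
\end{lemma}

\section{Network design for a given facility plan}\label{SecNet}

Let $\emptyset\ne S_1\subseteq\dots\subseteq S_T\subseteq N$, and let $F\subseteq E$
connect every node to $S_1$. Algorithm \ref{AlgNet} adds shortcuts greedily, as in
\cite{ADDJS,GRTU}. It treats short distances first and, within a scale, early periods
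first.

\begin{algorithm}[ht]
\caption{One network for all periods}\label{AlgNet}
\begin{algorithmic}
\State $H\gets F$
\For{each integer power $r$ of $7$, in increasing order (\emph{round} $r$)}
\For{each $(v,t)$ with $\eps r/14<D(v,S_t)\le\eps r/2$, in non-decreasing order of $t$}
\If{$D_H(v,S_t)>23r$}
\State Add to $H$ a shortest path from $v$ (its \emph{tail}) to a nearest $u\in S_t$ (its \emph{head})
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{ThmNet}
For $\eps\in(0,1]$, Algorithm \ref{AlgNet} finds in polynomial time a network $H$ with
$\ell(H)\le(1+\eps)\ell(F)$ and $D_H(v,S_t)\le(322/\eps)\,D(v,S_t)$ for all $v$ and $t$.
\end{theorem}

We pay for all rounds from a single potential. Measuring a tree of clusters by their
diameters, and gaining where it branches, is an idea from the analysis of light spanners
\cite{CW,BLW,LS}.

\begin{definition}
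A \emph{skeleton of mesh $r$} for $H$ is a finite tree whose vertices, called
\emph{pieces}, are finite non-empty sets of points of $H$. Adjacent pieces intersect.
Each piece has a weight that is at least its $D_H$-diameter and at most $r$. Every node
is within $D_H$-distance $r$ of some piece.
\end{definition}

\begin{proof}[Proof of Theorem \ref{ThmNet}]
The stretch is at most $23\cdot14/\eps$, and only non-empty rounds need to be run.
Contract $S_1$ to one node. This changes no distance to any $S_t$, and it makes $F$
connected. Cutting a spanning tree of $F$ into short segments, and taking the two ends
of each segment as a piece, gives a skeleton for the first round of total weight at most
$\ell(F)$.

Suppose that round $r$ adds $n_r$ paths. We turn a skeleton of mesh $r$ for the network
before the round into one of mesh $7r$ for the network after it, and reduce the weight
by at least $rn_r/2$. It follows that $\sum_r rn_r\le2\ell(F)$, so the added length is
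at most $\eps\ell(F)$.

\emph{Separated paths.} Let $D^\circ$ be distance in $H$ at the start of the round. Each
added path $(v,u)$ has $D^\circ(v,u)>23r$. If $(v',u')$ is added later in the round,
then $u$ belongs to the set that $v'$ has to reach. Hence $D^\circ(v',u)>23r$ and
$D^\circ(v',v)>22r$. So a head is within $11r$ of at most one tail, and that tail
belongs to an earlier path. These conflicts form a forest. We can therefore choose at
least $n_r/2$ paths so that no chosen head is within $11r$ of a chosen tail.

For each chosen path $(v,u)$, take pieces $Y_v,Y_u$ and points $a\in Y_v$, $b\in Y_u$
within $r$ of $v$ and $u$ respectively. The \emph{zone} of $v$ is the set of points $p$
with $D^\circ(v,p)\le10r$. The zones are disjoint and contain none of the points $b$.

We perform one operation for each chosen path. It removes only pieces contained in the
zone of $v$, and creates one piece contained in that zone together with $b$. Thus, when
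the turn of $(v,u)$ comes, $Y_v$ and $Y_u$ are still present, and every piece that meets
the zone is an original piece.

\emph{The operation.} Follow the skeleton path from $Y_v$ to $Y_u$. Starting with $Y_v$,
mark off three consecutive minimal sections $\Pi_1,\Pi_2,\Pi_3$ of weights at least $r$,
$4r$ and $r$. While the weight traversed is at most $9r$, the next piece meets the zone
and so has weight at most $r$. The sections therefore have weights less than $2r$, $5r$
and $2r$, and they lie in the zone. They are completed before $Y_u$ is reached, because
$b$ is outside the zone.

Suppose first that a side path of weight at least $r$ hangs from a piece $Y$ of $\Pi_2$.
Then three disjoint paths start at neighbours of $Y$, each with weight in $[r,2r)$: one
towards $Y_v$, one towards $Y_u$, and one along the side path. All lie in the zone.
Replace them and $Y$ by their union. Give it the weight of $Y$ plus the weights of the
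two heaviest paths. This bounds its diameter, is less than $5r$, and saves at least $r$.

Otherwise every side path hanging from $\Pi_2$ has weight less than $r$, and lies in the
zone. Delete $\Pi_2$ and the subtrees hanging from it. Two components remain, containing
$Y_v$ and $Y_u$. Join them through a new piece $\{a,b\}$ of weight $3r$. This weight is
valid because $H$ now contains a path of length at most $r$ from $v$ to $u$. Again we
save at least $r$. Every deleted point is within $6r$ of the last piece of $\Pi_1$, which
survives the round. So every node stays within $7r$ of a piece.
\end{proof}

\section{Disaggregation into districts}\label{SecDist}

It remains to find nested facility sets with short distances and with
$\Lambda_\emptyset(S_1)$ close to $L$. Fix an integer $m\ge32$, and put $\delta=1/m$ and
$\sigma_j=\delta R_j/2$. Throughout this section, mass refers to $y=y^1$.

\subsection{Blocks}

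Fix a minimum spanning tree $\mathcal T$. Let $F_1$ consist of its links $uv$ with
$\ell_{uv}<\delta\max(R_u,R_v)$. The pairs $(i,j)$ with $D(i,j)<\sigma_j$ define a graph
on the components of $(N,F_1)$. Take a spanning forest of this graph, and add to $F_1$ a
shortest path for each of its pairs. Call the resulting link set $F$, and call the
components of $(N,F)$ \emph{blocks}. Every node at distance less than $\sigma_j$ from
$j$ is in the block of $j$. Building $F$ in advance costs little.

\begin{lemma}\label{LemBlock}
$\ell(F)+\Lambda_F(y)\le(1+40\delta)L$.
\end{lemma}

\begin{proof}
Suppose that $D(i,j)<\sigma_j$ and that $i,j$ are in different components of $F_1$. The
links on the path between them in $\mathcal T$ have length at most $D(i,j)$. If such a
link is not in $F_1$, each of its ends $u$ has $R_u<R_j/2$. Then $D(j,u)>R_j/2$ and
$D(i,u)>R_j/4$. Both components contain such an end, so both have length greater than
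$R_j/4>D(i,j)/(2\delta)$. Charging each pair of the spanning forest to a different
component gives $\ell(F\setminus F_1)\le2\delta\ell(F_1)$.

Now send $y$ from the leaves to the top of the tree of clusters and back, and apply
Lemma \ref{LemCirc}. We obtain a random set $S$ with $\Pr[i\in S]=y_i$, in which
$|S\cap C|$ is $y(C)$ rounded up or down for every cluster $C$. Let
$F_S\subseteq\mathcal T$ be a shortest forest connecting every node to $S$. Then
$\Ex\,\ell(F_S)=\Lambda_\emptyset(y)\le L$, and by convexity
\begin{equation}\label{EqBlock}
\ell(F_1)+\Lambda_F(y)\le\Ex\,\ell(F_1\cup F_S)\le L+\Ex\,\ell(F_1\setminus F_S).
\end{equation}

Root $\mathcal T$. Each $e\in F_1\setminus F_S$ lies directly above its own component of
$F_S$, which contains one node $i\in S$. The links $e$ whose component has length at
least $\ell_e/(2\delta)$ have total length at most $2\delta\ell(F_S)$. For each other
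link,
\[
R_i>\ell_e/\delta-\ell_e/(2\delta)-\ell_e\ge\ell_e/(4\delta).
\]
By the minimality of $F_S$, its paths from the two ends of $e$ to $S$ use no link longer
than $e$. So the cluster of $i$ at level $\ell_e$ contains two nodes of $S$, and has
mass greater than $1$. Hence $i$ belongs to the set $I$ of nodes with $R_i>0$ whose
cluster at level $4\delta R_i$ has mass at least $1$. This gives
\[
\Ex\,\ell(F_1\setminus F_S)\le2\delta L+4\delta\sum_{i\in I}y_iR_i .
\]

For $i\in I$, that cluster reaches distance $R_i$ from $i$ by links of length at most
$R_i/8$. It therefore has a node $v$ with $R_i/4\le D(i,v)<3R_i/8$. For $r<R_i/8$ the
balls $B(i,r)$ and $B(v,r)$ are disjoint and have total mass less than $1$. By Lemma
\ref{LemLP}(ii), the set $O_i=\{p:D(i,p)<R_i/2\}$ has $\mu_0(O_i)\ge R_i/8$.

Fix a point $p$ lying in some $O_i$. Among the nodes $i$ with $p\in O_i$, let $i^*$ have
the largest $R_i$. All of them are at distance less than $R_{i^*}$ from $i^*$, so their
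total mass is less than $1$. Hence $\sum_{i\in I}y_iR_i\le8L$, and (\ref{EqBlock}) is at
most $(1+34\delta)L$. Adding $2\delta\ell(F_1)\le6\delta L$ completes the proof.
\end{proof}

\subsection{Districts and groups}

Some blocks will have no facility in the early periods. We now arrange that every node
$i$ still has one within $O(m^2R_i)$.

Give each block $P$ the \emph{supply} $a_P=\min(1,y(P))$. Let $\mu$ be the sum of
$\mu_0$ and the length measure on $F$. Its total is at most $4L$. Let $\Omega_j$ be the
set of points within distance $11m^2R_j$ of $j$. Scan the nodes in non-decreasing order
of $R_j$, and call $j$ a \emph{centre} if $\Omega_j$ misses the regions of all earlier
centres. A centre $j$, with $R=R_j$, has one of three types.

\emph{Type 1: $\mu(\Omega_j)\ge m^2R$.} Among the blocks that meet $B(j,R)$, call those
contained in $B(j,(m+1)R)$ short and the others long. Select all the long blocks. Select
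short blocks one at a time, beginning with the block of $j$ if it is short, until their
mass reaches $1$ or none is left. The selected blocks have mass at least $1$ inside
$B(j,(m+1)R)$. Declare $j$ a \emph{root}, and transfer to it all remaining supply of the
selected blocks.

\emph{Type 2: $\mu(\Omega_j)<m^2R$, and the $F$-cluster of $j$ at level $R$ lies in
$B(j,10m^2R)$.} No action is needed.

\emph{Type 3: all other centres.} Take the node $v$ given by Lemma \ref{LemGroup} below,
and declare it a root. Take one unit of mass nearest to $v$, and let $b_P$ be the part of
it in block $P$. Transfer supply $b_P$ from $P$ to $v$. The blocks with $b_P>0$ form the
\emph{group} of $v$. Since $\theta_{v1}$ is the mean distance from this unit to $v$, we
have $\sum_Pb_PD(v,P)\le\theta_{v1}$.

\begin{lemma}\label{LemGroup}
For a centre $j$ of type 3 there is a node $v$ with $B(v,R_v)\subseteq B(j,10m^2R)$ and
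$\theta_{v1}\le4\delta^2\mu(\Omega_j)$.
\end{lemma}

\begin{proof}
Consider the $m^2$ disjoint annuli $\{p:|D(j,p)-s|<5R\}$ for
$s=5R,15R,\dots,(10m^2-5)R$. Fix one of measure at most $\delta^2\mu(\Omega_j)<R$. Some
path from $j$ leaves $B(j,10m^2R)$ using only links of $F$ and links of length at most
$R$. If a link of this path has a point $p$ with $|D(j,p)-s|\le3R$, its length is at
most $R$. Otherwise it would be in $F$, and would give the annulus measure at least $R$.

So the path has a node $v$ with $|D(j,v)-s|\le R$, and a later node $v'$ with
$2R\le D(v,v')<3R$. By Lemma \ref{LemLP}(ii),
\[
\int_0^R\big(z(B(v,r))+z(B(v',r))\big)\,dr\le\delta^2\mu(\Omega_j)<R .
\]
For some $r<R$ these two disjoint balls therefore have total mass greater than $1$. Thus
$R_v\le4R$, which gives the inclusion. As $z(B(v,r))$ is non-increasing in $r$, we also
have $\theta_{v1}\le4\int_0^Rz(B(v,r))\,dr$.
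\end{proof}

For a centre $j$ of type 2 or 3, every block that meets $B(j,10m^2R)$ lies in
$\Omega_j$, since leaving it would take length $m^2R$ of $F$ inside $\Omega_j$. No other
centre selects such a block or takes supply from it.

For each centre of type 1, merge the blocks it selects into one node set, and merge sets
that overlap. No links are built in doing so. These sets, together with the unselected
blocks, are the \emph{districts}. We call the unselected blocks \emph{free}. A district
that is not a free block has mass at least $1$. Let $a'_P$ be the supply left in $P$, and
let $a'(C)=\sum_{P\subseteq C}a'_P$.

\begin{lemma}\label{LemFirst}
Let $S_1$ be a random set of facilities with the following properties.
\begin{itemize}
\item[(a)] $D(j,S_1)\le220(m+1)R_j$ for every centre $j$ of type 1.
\item[(b)] Every group picks one of its blocks, $P$ with probability $b_P$, and the
picked block meets $S_1$.
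\item[(c)] Every $F$-cluster $C$ meets $S_1$ with probability at least $\min(1,a'(C))$.
\end{itemize}
Then $D(i,S_1)\le33m^2R_i$ for all $i$ with probability one, and
$\Ex\,\Lambda_\emptyset(S_1)\le(1+O(\delta))L$.
\end{lemma}

\begin{proof}
Every centre $j$ has a facility in $\Omega_j$. This follows from (a) for type 1 and from
(b) for type 3. For type 2, the $F$-cluster of $j$ at level $R_j$ contains $B(j,R_j)$ and
loses no supply, so (c) applies. Every node $i$ has a centre $j$ with $R_j\le R_i$ and
$D(i,j)\le22m^2R_i$. This proves the first claim.

Let $\Delta$ be the sum, over all transfers, of the amount times the distance from the
block to the root. At a centre of type 1, each long block has length at least $mR_j$ in
$\Omega_j$, and the selected short blocks have supply at most $2$. Such a centre
contributes at most $\delta\mu(\Omega_j)+2R_j\le2\delta\mu(\Omega_j)$ to $\Delta$. By
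Lemma \ref{LemGroup}, the same bound holds for type 3. The regions are disjoint, so
$\Delta\le8\delta L$.

Let $Q$ be the set of roots. By (c), the probability that an $F$-cluster $C$ misses $S_1$
is at most $z(C)$ plus the supply transferred from its blocks. A block and a root lie in
one $F$-cluster at every level that is at least their distance. Integrating over the
$F$-clusters that contain no root gives $\Ex\,\Lambda_F(S_1\cup Q)\le\Lambda_F(y)+\Delta$.

It remains to connect the roots to $S_1$. A root of type 1 needs length at most
$440\delta\mu(\Omega_j)$. A root $v$ of type 3 is joined to its picked block, at expected
length at most $\theta_{v1}$, and $F$ completes the connection. The total is
$O(\delta)L$, and Lemma \ref{LemBlock} gives the result.
\end{proof}

\section{Sub-problems}\label{SecSub}

Fix a district $K$. We plan its facilities as if it had one from the first period. Choose
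vectors $\bar y^1\le\dots\le\bar y^T$ on $K$ with $\bar y^t\ge y^t$ and
$\bar y^t(K)=y^t(K)+z_t(K)$. To do so, keep $y^t$ whenever $y^t(K)\ge1$. In all earlier
periods use one vector of mass $1$ that lies above the last of them, and below the next
period's vector if there is one.

In this section mass refers to $\bar y^t$, and $B_K(j,r)=B(j,r)\cap K$ for $j\in K$. A
set is \emph{heavy} in period $t$ if its mass is at least $2/3$. The \emph{scales} are
$r_0,4r_0,16r_0,\dots$, where $r_0=\min_e\ell_e/60$, up to the first that is at least
the diameter of the graph.

\subsection{Cells and marks}

For each scale $r$, go through the periods in order. Whenever a ball $B_K(j,r)$ is heavy
and misses all previously chosen balls of radius $r$, choose it. We call it a \emph{cell}
$c$, \emph{born} in that period, with radius $r_c$ and ball $B_c$. We write $3B_c$ and
$7B_c$ for the concentric balls in $K$ of radii $3r_c$ and $7r_c$. A ball of radius $r$
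that is heavy in period $t$ meets a cell of radius $r$ born by $t$.

A cell with centre $j$ is \emph{admissible} if $B(j,3r_c)\subseteq K$ or
$\bar y^1(3B_c)\ge1$. It is \emph{isolated} in period $t$ if it is admissible, has been
born, and has $\bar y^t(7B_c)<4/3$. In that case any two heavy subsets of $7B_c$
intersect. An isolated cell is \emph{active} if it meets no isolated cell of larger
radius.

\begin{lemma}\label{LemCell}
(i) In each period, the sets $3B_c$ of the active cells are disjoint. (ii) A heavy ball of
radius $r$ that meets an isolated cell of radius at least $r$ also meets an active cell
of radius at least $r$. (iii) The periods in which a cell is active form an interval.
\end{lemma}

\begin{proof}
(i) If $3B_c$ meets $3B_{c'}$ and $r_{c'}\le r_c$, then $B_{c'}\subseteq7B_c$, so the two
cells meet. This is impossible for distinct active cells.

(ii) Take a largest isolated cell $c$ that meets the ball. If $c$ met a larger isolated
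cell $c'$, the ball would lie in $7B_{c'}$ and so would meet $c'$.

(iii) The periods of isolation form an interval. Suppose that $c$ is active in period $t$
and meets a larger cell $c'$ that is isolated in a later period. The ball of radius
$r_{c'}$ about the centre of $c$ is heavy in period $t$. It therefore meets a cell $c''$
of that radius born by $t$. Since $B_{c''}\subseteq7B_{c'}$, the cells $c''$ and $c'$
meet, so they are equal. Then $c'$ was already isolated in period $t$, a contradiction.
\end{proof}

On the active interval of $c$, put $\zeta_c(t)=\max(0,1-\bar y^t(3B_c))$. This is
non-increasing and at most $1/3$. A \emph{marking} gives each cell a non-increasing
function $\xi_c(t)\in\{0,1/3\}$ on the same interval, with $\xi_c(t)=0$ whenever
$\zeta_c(t)=0$. Both functions are zero outside the interval. The cell is \emph{marked}
in period $t$ if $\xi_c(t)=1/3$. Marks play the part of the half-integral solution in
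\cite{CGTS}.

\subsection{Opening facilities}

Fix a marking. A scale $r$ is \emph{bad} for $(j,t)$ if $B_K(j,r)$ is not heavy in period
$t$, or if it meets a cell of radius $r$ that is marked in some period $t'\ge t$. A
\emph{request} is a triple $(j,t,r)$, with $r$ a scale, such that no scale $r'\ge r$ is
bad for $(j,t)$ and
\begin{equation}\label{EqReq}
B(j,5r)\subseteq K\qquad\text{or}\qquad\bar y^1(B_K(j,r))\ge1 .
\end{equation}
By (\ref{EqReq}), every cell of radius $r$ that meets $B_K(j,r)$ is admissible. Two
requests $(j,t,r)$ and $(j',t',r')$ are \emph{separated} if $D(j,j')>15(r+r')$.

\begin{lemma}\label{LemPack}
A family of pairwise separated requests with periods at most $t$ has at most
$\bar y^t(K)+\sum_c(\zeta_c(t)-\xi_c(t))$ members.
\end{lemma}

\begin{proof}
Work in period $t$. For each active cell, add $\zeta_c(t)-\xi_c(t)$ to the mass of
$3B_c$. The adjusted mass of $3B_c$ is at least $1$ if $c$ is unmarked, and at least
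$2/3$ otherwise. We assign to the requests disjoint sets of adjusted mass at least $1$,
none of which splits the set $3B_c$ of an active cell.

Consider a request at $j$ with radius $r$. Its ball $B_K(j,r)$ is heavy. Suppose first
that it meets an isolated cell of radius at least $r$. By Lemma \ref{LemCell}(ii), it
meets an active cell $c$ with $r_c\ge r$. This cell is unmarked because $r_c$ is not bad.
Assign the set $3B_c$, which contains the ball.

Otherwise, the ball meets an admissible cell of radius $r$ that has been born and is not
isolated. So $B_K(j,9r)$ has mass at least $4/3$. Let $c$ be an active cell for which
$3B_c$ meets $B_K(j,9r)$. If $r_c\ge4r$, then $B_K(j,r)\subseteq7B_c$, which would put us
in the first case. Hence $r_c\le r$ and $3B_c\subseteq B_K(j,15r)$. Assign the union of
$B_K(j,9r)$ and all these sets $3B_c$. If at most one of these cells is marked, the
adjusted mass is at least $4/3-1/3$. Otherwise it is at least $2/3+2/3$.

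Sets of the second kind are disjoint by separation. Two requests of the first kind cannot
share a cell $c$, since their balls would be disjoint heavy subsets of $7B_c$. Finally,
if a set $3B_c$ of the first kind met a set of the second kind, it would lie in the
corresponding ball $B_K(j,15r)$. This also contradicts separation.
\end{proof}

Algorithm \ref{AlgOpen} serves the requests in increasing order of radius, as
Plesn\'{\i}k \cite{Ple} does for weighted $p$-centre. A large, early request may bring
forward a facility that was placed for a small, late one.

\begin{algorithm}[ht]
\caption{Facilities for district $K$, given a marking}\label{AlgOpen}
\begin{algorithmic}
\For{each request $(j,t,r)$, in non-decreasing order of $r$ and then of $t$}
\If{no accepted request of radius $r$ is within $30r$ of $j$}
\State Accept the request
\If{no facility is within $25r$ of $j$}
\State Place a facility at $j$ with opening period $t$
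\Else
\State Take the earliest facility within $25r$; if it opens after $t$, open it in period $t$
\EndIf
\EndIf
\EndFor
\State Let $S^K_t$ be the set of facilities open by period $t$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{LemSub}
The sets $S^K_t\subseteq K$ are nested and non-empty, and for $j\in K$:
\begin{itemize}
\item[(i)] $|S^K_t|\le y^t(K)+z_t(K)+\sum_c(\zeta_c(t)-\xi_c(t))$;
\item[(ii)] if $\bar y^1(B_K(j,s))\ge1$, then $D(j,S^K_1)\le220s$;
\item[(iii)] if the marking is random with $\Ex\,\xi=\zeta$, then
$\Ex\min(D(j,S^K_t),\sigma_j)\le1540\,\theta_{jt}$.
\end{itemize}
\end{lemma}

\begin{proof}
Every request $(j,t,r)$ ends with $D(j,S^K_t)\le55r$. For $r=r_0$ this means distance
zero.

(i) For each facility in $S^K_t$, take the request that first made its opening period at
most $t$. These are distinct accepted requests with periods at most $t$. Two of them with
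equal radius are separated by the acceptance rule. Suppose that two have radii $r<r'$.
When the second was treated, the facility of the first was already open by $t$, so it was
more than $25r'$ away. The requests are therefore more than $25(r'-r)\ge15(r+r')$ apart.
Lemma \ref{LemPack} applies.

(ii) Let $r$ be the least scale with $\bar y^1(B_K(j,r))\ge1$, so $r=r_0$ or $r\le4s$. A
cell of radius $r'\ge r$ that meets $B_K(j,r')$ has $\zeta_c=0$, and is never marked.
Hence $(j,1,r)$ is a request. As $\bar y^1(K)\ge1$, this also shows that $S^K_1$ is
non-empty and that the largest scale is never bad.

(iii) If no scale is bad for $(j,t)$, then $(j,t,r_0)$ is a request and the distance is
zero. Otherwise let $r$ be the largest bad scale. If $20r<\sigma_j$, then $B(j,20r)$ lies
in the block of $j$, so $(j,t,4r)$ is a request. Whether or not this holds,
\[
\min(D(j,S^K_t),\sigma_j)\le220\min(r,\sigma_j).
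\]
If $B_K(j,r)$ is not heavy, then $z_t(B(j,s))>1/3$ for all $s<\min(r,\sigma_j)$. The
right side is then at most $660\,\theta_{jt}$.

Now fix any scale $r$ for which $B_K(j,r)$ is heavy in period $t$. This ball meets a cell
$c$ of radius $r$ born by $t$. Any other cell $c'$ of radius $r$ that meets it has
$B_c\subseteq7B_{c'}$, and so is never isolated from period $t$ on. Thus $r$ is bad only
if $c$ is marked in its first active period $t'\ge t$, which has probability
$3\zeta_c(t')$. If this is positive, admissibility gives $B(j,r)\subseteq3B_c$, so
$\zeta_c(t')\le z_t(B(j,r))$. Since
$r\,z_t(B(j,r))\le\frac43\int_{r/4}^rz_t(B(j,s))\,ds$, these scales contribute at most
\[
220\sum_r3r\,z_t(B(j,r))\le880\,\theta_{jt}
\]
to the expectation.
\end{proof}

\section{Master rounding}\label{SecMaster}

We now choose the marks, and decide how long each free block stays without a facility.
Rounding these choices separately could cost an extra facility, so we place them in one
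circulation.

A \emph{job} is either a cell with a non-empty active interval and values $\zeta_c(t)$,
or a free block $P$ with the interval $[1,T]$ and values $\zeta_P(t)=z_t(P)$. Take time
vertices $1,\dots,T+1$. For a job $J$ with interval $[t_1,t_2]$, take vertices $(J,t)$
for $t_1\le t\le t_2$, and put $\zeta_J=0$ outside the interval. The flows are as follows.
\begin{itemize}
\item Vertex $(J,t)$ receives $\zeta_J(t)$ from $(J,t-1)$ if $t>t_1$. It sends
$\zeta_J(t)-\zeta_J(t+1)$ to time vertex $t+1$.
\item For a cell $c$, vertex $(c,t_1)$ receives $\zeta_c(t_1)$ from time vertex $t_1$.
\item For a free block $P$, a further vertex receives $1$ from time vertex $1$. It sends
$z(P)$ to $(P,1)$, $b_P$ to a vertex for its group if it has one, and $a'_P$ to the leaf
$P$ of the tree of $F$-clusters.
\item Each group sends $1$ to time vertex $1$. Each $F$-cluster $C$ sends $a'(C)$ to its
parent, or to time vertex $1$ if $C=N$.
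\item Time vertex $t+1$ sends $\Sigma_t=\sum_J\zeta_J(t)$ to time vertex $t$.
\end{itemize}
This is a circulation. In any circulation on these arcs, the flow from $t+1$ to $t$ equals
the total flow entering the vertices $(J,t)$.

We apply Lemma \ref{LemCirc} twice. First, scale by $3$ to round all flows to multiples
of $1/3$, and let $\xi_c(t)$ be the flow entering $(c,t)$. This is a marking with mean
$\zeta$. Next, delete the arcs of the cells, subtract $\sum_c\xi_c(t)$ from each arc
$(t+1,t)$, and round the remaining circulation to integers. A free block $P$ is
\emph{closed} in period $t$ if the flow entering $(P,t)$ is now $1$. Its closed periods
form an initial interval. Let $S_t$ be the union of the sets $S^K_t$ over all districts
that are not closed in period $t$.

\begin{theorem}\label{ThmLoc}
The sets $S_t$ are nested, and $|S_t|\le\lceil y^t(N)\rceil$ in every outcome. For all $k$
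and $t$,
\[
\Ex\,\Lambda_\emptyset(S_1)\le(1+O(\delta))L,\qquad
\Ex\,D(k,S_t)\le O(\delta^{-3})\,\theta_{kt}.
\]
The distribution can be listed in polynomial time.
\end{theorem}

\begin{proof}
Let $q_t$ be the number of closed blocks. The first rounding lowers the flow on $(t+1,t)$
by less than $1/3$. The second starts from a multiple of $1/3$, and so lowers it by at
most $2/3$. Hence $q_t+\sum_c\xi_c(t)>\Sigma_t-1$. Closing a block removes at least one
facility, and only free blocks have $z_t(K)>0$. Summing Lemma \ref{LemSub}(i) gives
\[
|S_t|\le y^t(N)+\Sigma_t-\sum_c\xi_c(t)-q_t<y^t(N)+1 .
\]

We check the conditions of Lemma \ref{LemFirst}. The district of a centre of type 1 is
never closed, so Lemma \ref{LemSub}(ii) gives (a). The flows on the arcs of blocks, groups
and $F$-clusters keep their means, and end as their original values rounded up or down.
A free block that sends its unit to a group or to the tree is not closed in period $1$,
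and so contains a facility. This gives (b) and (c). The bound on $\Lambda_\emptyset(S_1)$
follows, together with $D(k,S_t)\le33m^2R_k=66m^3\sigma_k$.

The district $K$ of $k$ is closed in period $t$ with probability $z_t(K)$. It contains
$B(k,r)$ for all $r<\sigma_k$, so $\sigma_kz_t(K)\le\theta_{kt}$. By Lemma
\ref{LemSub}(iii),
\[
\Ex\,D(k,S_t)\le66m^3\,\Ex\min(D(k,S_t),\sigma_k)\le66m^3\cdot1541\,\theta_{kt}.
\]
There are polynomially many scales, cells and requests. The two roundings are the only
random steps, and each has polynomially many outcomes.
\end{proof}

\section{Results}\label{SecResults}

\begin{theorem}\label{ThmMain}
Assume (A1)--(A3), and let $\eps\in(0,1]$ be rational. A deterministic polynomial-time
algorithm turns any feasible solution of the relaxation, of value $\mathrm{LP}$, into an
integer plan that serves every node in every period and
\begin{itemize}
\item[(i)] meets every facility budget;
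\item[(ii)] builds links only in period $1$, and spends at most $(1+\eps)\hat B_1$ on them;
\item[(iii)] has cost $O(\eps^{-5})\,\mathrm{LP}$, where the implied constant is absolute.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $m=\Theta(1/\eps)$ so that Theorem \ref{ThmLoc} gives
$\Ex\,\Lambda_\emptyset(S_1)\le(1+\eps/8)L$. Let $\Gamma=\sum_{k,t}\rho_td_{kt}D(k,S_t)$.
By Lemma \ref{LemLP}(i), $\Ex\,\Gamma=O(\eps^{-3})\,\mathrm{LP}$. Markov's inequality gives
\[
\Pr[\Lambda_\emptyset(S_1)>(1+\eps/3)L]\le\frac{1+\eps/8}{1+\eps/3}\le1-\frac{5\eps}{32},
\qquad
\Pr\Big[\Gamma>\frac{16}{\eps}\,\Ex\,\Gamma\Big]\le\frac{\eps}{16}.
\]
Some outcome avoids both events, and we find it by enumeration. Apply Theorem
\ref{ThmNet}, with parameter $\eps/3$, to a shortest forest connecting all nodes to $S_1$.
Build the resulting network $H$ in period $1$, and route along shortest paths.

Part (i) holds because $\lceil y^t(N)\rceil\le p_t$. Part (ii) holds because
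$\ell(H)\le(1+\eps/3)^2L\le(1+\eps)\hat B_1$. In every period $|S_t|\le2y^t(N)$ and
$\ell(H)\le2\sum_e\ell_eX_{et}$, so the operating costs at most double. The routing cost
is at most $(966/\eps)\Gamma=O(\eps^{-5})\,\mathrm{LP}$.
\end{proof}

The plan uses none of the later link budgets. Under (A1)--(A3), a fixed percentage added
to the first link budget is therefore as good, up to a constant factor in cost, as
unlimited link budgets in all later periods.

\section{Discussion}\label{SecDisc}

\subsection{Orientation in the first period}

Pearce and Forbes orient the first-period links to help keep their sub-problems feasible.
Here the orientation gives Lemma \ref{LemLP}(iii), and Theorem \ref{ThmMain} fails
without it. On a cycle of $n$ unit links with one facility, the unoriented relaxation is
feasible with $X_{e1}=1/2$ and a link budget of $n/2$. Every integer plan needs length
$n-1$.

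\subsection{Limits of the guarantee}

If $h_{et}/\ell_e$ and $\rho_{et}/\ell_e$ each vary over the links by a factor of at most
$\kappa$ in each period, the same plan costs $O(\kappa\eps^{-5})\,\mathrm{LP}$. We cannot
remove the cost assumptions altogether, nor the excess link budget.

\begin{theorem}\label{ThmHard}
Let $\alpha,\beta\ge1$ be constants. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time
algorithm meets the facility budgets and has cost at most $\alpha$ times the optimum on
all feasible instances, in any of these settings:
\begin{itemize}
\item[(i)] (A1)--(A3) hold, and the link budgets must be met exactly;
\item[(ii)] (A1) and (A3) hold, opening costs depend on the site, and link budgets are
unlimited;
\item[(iii)] (A1) and (A2) hold, construction and routing costs are unrelated, and the
link budgets may be exceeded by a factor $\beta$.
\end{itemize}
\end{theorem}

\begin{proof}
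Operating costs and unspecified demands are zero. In each case $M$ is a sufficiently large
integer of polynomial magnitude.

(i) We reduce from 3-SAT, in the manner of the hardness proof in \cite{KRY}. There is one
period and one facility. Represent each variable by a path of $M$ unit links whose ends
are its two literals. Join every literal to a node $o$ by a link of length $2$, and join
each of the $q$ clauses to its literals by links of length $3$. Clauses have demand $1$,
and $o$ has demand $M$. The link budget is the length of a minimum spanning tree. A
feasible network thus consists of all unit links, one link of length $2$ per variable,
and one link per clause. A satisfying assignment gives cost $5q$. If there is none, then
either the facility is not at $o$, or some clause travels at least $M$. In both cases the
cost is at least $M$.

(ii) Take a Partition instance $w_1,\dots,w_q$ with sum $2w$. Join nodes $u_i$ and $v_i$
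by a unit link, and join the nodes $u_i$ in a path by links of length $M$. Opening $u_i$
costs $w_i$, and opening $v_i$ costs $2w_i$. Each $u_i$ has demand $1$ in period $1$, and
each $v_i$ has demand $M$ in period $2$. The cumulative facility budgets are $3w$ and
$5w$. A plan of cost below $M$ opens $u_i$ or $v_i$ in period $1$, and every $v_i$ by
period $2$. Let $w'$ be the sum of the $w_i$ for which $u_i$ is not open in period $1$.
The budgets give $2w+w'\le3w$ and $6w-w'\le5w$, so $w'=w$. Conversely, a partition gives
cost at most $q$.

(iii) Take a Vertex Cover instance with edges $e_1,\dots,e_q$ and target $p\ge1$. There
are $q$ periods, with $p_t=p$. Link $e_t$ has construction cost $M^t$ and routing cost
$M^{-t}$. Join a new node to every vertex by a link with both costs equal to $1$. In
period $t$, one end of $e_t$ has demand $M^t$, and the cumulative link budget is $2M^t$.
A cover of size $p$ gives cost at most $q$. If there is none, some $e_t$ never has a
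facility at either end. For $M>2\beta$, no link $e_{t'}$ with $t'>t$ is affordable in
period $t$. The demand of that period then pays at least $M$.
\end{proof}

\section{Conclusion}\label{SecConc}

For new networks with identical facilities and length-proportional costs, the LP bound of
the DUFLNDP can be attained up to a constant factor, given any fixed percentage of extra
link budget. The factor does not depend on the graph, the horizon or the changes in
demand. Our constants are large, so the result concerns the worst-case order of the gap
and does not predict its size on benchmark instances. The dependence on $\eps$ is optimal
in Theorem \ref{ThmNet}, by the one-period lower bound of \cite{KRY}. The best exponent in
Theorem \ref{ThmMain} remains open.

\begin{thebibliography}{99}
\bibitem{ADDJS} I. Alth\"ofer, G. Das, D. Dobkin, D. Joseph, J. Soares, On sparse spanners
of weighted graphs, Discrete Comput. Geom. 9 (1993) 81--100.
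\bibitem{ABP} B. Awerbuch, A. Baratz, D. Peleg, Cost-sensitive analysis of communication
protocols, Proc. PODC, 1990.
\bibitem{BFN} Y. Bartal, A. Filtser, O. Neiman, On notions of distortion and an almost
minimum spanning tree with constant average distortion, Proc. SODA, 2016.
\bibitem{BLW} G. Borradaile, H. Le, C. Wulff-Nilsen, Minor-free graphs have light
spanners, Proc. FOCS, 2017.
\bibitem{CGTS} M. Charikar, S. Guha, \'E. Tardos, D. Shmoys, A constant-factor
approximation algorithm for the $k$-median problem, J. Comput. Syst. Sci. 65 (2002)
129--149.
\bibitem{CW} S. Chechik, C. Wulff-Nilsen, Near-optimal light spanners, Proc. SODA, 2016.
\bibitem{GJ} A. Ghaderi, M. S. Jabalameli, Modeling the budget-constrained dynamic
uncapacitated facility location--network design problem and solving it via two efficient
heuristics: a case study of health care, Math. Comput. Model. 57 (2013) 382--400.
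\bibitem{GW} M. Goemans, D. Williamson, A general approximation technique for constrained
forest problems, SIAM J. Comput. 24 (1995) 296--317.
\bibitem{GRTU} A. Gupta, R. Ravi, K. Talwar, S. W. Umboh, LAST but not least: online
spanners for buy-at-bulk, Proc. SODA, 2017. arXiv:1611.00052.
\bibitem{KRY} S. Khuller, B. Raghavachari, N. Young, Balancing minimum spanning trees and
shortest-path trees, Algorithmica 14 (1995) 305--321.
\bibitem{KS} A. Kumar, Y. Sabharwal, The priority $k$-median problem, Proc. FSTTCS, LNCS
4855 (2007) 71--83.
\bibitem{LS} H. Le, S. Solomon, A unified framework for light spanners, Proc. STOC, 2023.
\bibitem{LNRW} G. Lin, C. Nagarajan, R. Rajaraman, D. Williamson, A general approach for
incremental approximation and hierarchical clustering, SIAM J. Comput. 39 (2010)
3633--3669.
\bibitem{MD} S. Melkote, M. Daskin, An integrated model of facility location and
transportation network design, Transp. Res. A 35 (2001) 515--538.
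\bibitem{MP} R. Mettu, C. G. Plaxton, The online median problem, SIAM J. Comput. 32 (2003)
816--832.
\bibitem{PF} R. H. Pearce, M. Forbes, Disaggregated Benders decomposition and lazy
constraints for solving the budget-constrained dynamic uncapacitated facility location and
network design problem, arXiv:1703.06581, 2017.
\bibitem{Ple} J. Plesn\'{\i}k, A heuristic for the $p$-center problem in graphs, Discrete
Appl. Math. 17 (1987) 263--268.
\bibitem{Sch} A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.
\end{thebibliography}

\end{document}
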